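# A Short Proof of Woodroofe's Theorem on the One-Armed Bandit With a Concomitant Variable

Claude

*Autonomous unpublished manuscript*

Woodroofe showed that, in a Bayesian one-armed bandit problem with a covariate, every policy obeying two threshold conditions is second-order optimal as the discount factor tends to one. The myopic policy is an example. We give a short proof by summing the regret over observations instead of over patients. The prior is assumed to be bounded below, and the covariate to have a bounded density and a positive chance of favoring the new treatment whatever the parameter. The proof shows that (a) these policies come within an additive constant of the optimal value, and (b) if also the covariate density is continuous, the prior has a density, and the errors have finite Fisher information, then the regret has a logarithmic expansion with an explicit coefficient.

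KEY WORDS: Sequential allocation; Covariates; Myopic policy; Bayes regret.

## 1. INTRODUCTION AND SUMMARY

A physician sees patients one at a time and gives each either an established treatment or a new one. For a patient with covariate $X$, the advantage of the new treatment is

$$Y=X+\Theta+Z, \tag{1.1}$$

where $\Theta$ is an unknown parameter with prior $\pi$ and $Z$ is an error. The covariate is seen before the choice is made, but $Y$ is seen only if the new treatment is given. Gains are discounted by a factor $\alpha<1$ per patient.

Woodroofe (1979) attached a number $\rho\ge0$, defined in (2.1) below, to each distribution for $\Theta$. He considered policies that

$$\text{observe } Y \text{ if } X+\mu>0,\qquad \text{do not observe } Y \text{ if } X+\mu<-\rho, \tag{1.2}$$

where the mean $\mu$ and the number $\rho$ are computed from the current posterior. His main theorem says that, under regularity conditions, all such policies are asymptotically second-order optimal as $\alpha\to1$. Among them is the myopic policy, which observes $Y$ exactly when $X+\mu>0$.

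Our proof reads $\rho$ as the price of an observation. The regret of any policy equals the expected discounted sum of the prices it pays, plus a nonnegative remainder. Under (1.2) the remainder stays bounded. The price of the $(n+1)$st observation depends only on the first $n$ observations, so *all policies face the same sequence of prices* and differ only in when they pay. The prices are of order $1/n$, and stretching the payment times by a constant factor changes a discounted harmonic series by a bounded amount. Hence every policy satisfying (1.2) is within a constant of the optimum. This is stronger than agreement with the optimum up to the second, logarithmic, term of the value.

Section 2 gives the pricing argument. Section 3 completes the proof with a moment bound for a sample quantile, and then evaluates the logarithmic term. No result of Woodroofe's article is assumed. The hypotheses are compared with his in Section 4.

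Sarkar (1991) extended Woodroofe's theorem to a more general model, which is not treated here. Goldenshluger and Zeevi (2009) and Bastani, Bayati, and Khosravi (2021) studied frequentist versions. They obtain the order of the regret, which does not suffice for second-order optimality.

Several ingredients below are borrowed. The equation for $\rho$ and its Taylor expansion are Woodroofe's, and he noted a connection between his procedures and the cost-per-information criterion of Louis (1975). Charging for each use of an arm recalls Weber's (1992) proof of the Gittins index theorem. Indexing responses by the number of observations is standard (Lattimore and Szepesvári 2020, Sec. 4.6). That large covariates force sampling at a linear rate is pointed out by Goldenshluger and Zeevi (2009, Sec. 3.4). Lemma 3 is a form of the classical efficiency of Bayes estimators (see Bickel and Yahav 1969; Port and Stone 1974). We prove it directly, using the integration by parts that underlies the van Trees inequality (Gill and Levit 1995).

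## 2. THE REGRET AS A SUM OF PRICES

In this section we reduce the allocation problem to a question about ordinary random samples.

### 2.1 The Model

Let $\Theta,X_1,X_2,\ldots,Z_1,Z_2,\ldots$ be independent, with $\Theta\sim\pi$, $X_k\sim F$, and $Z_k\sim G$, and let $Y_k=X_k+\Theta+Z_k$. As in Woodroofe's formulation, $F$ and $G$ have densities $f$ and $g$, all three distributions have finite means, and $EZ_k=0$. We assume the following throughout.

*Condition A:* The prior is concentrated on an interval $J=[a,b]$ or $J=[a,\infty)$, with $a$ finite and $p=1-F(-a)>0$. Also, $f(-\theta)\le K<\infty$ for $\theta\in J$.

If $\Theta=\theta$ were known, the best expected gain per patient would be

$$M(\theta)=E(X+\theta)^+ .$$

This function is convex, with $M'(\theta)=1-F(-\theta)\ge p$ on $J$. The derivative $M'$ is absolutely continuous, and we write $M''(\theta)=f(-\theta)$.

Let $\lambda$ be a distribution on $J$ with finite mean $\mu$. Then $\int M\,d\lambda$ lies in the interval $M(J)$, and it is at least $M(\mu)$ by Jensen's inequality. So there is a unique $\rho=\rho(\lambda)\ge0$ with

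$$M(\mu+\rho)=\int M\,d\lambda. \tag{2.1}$$

Moreover, $\mu+\rho\in J$ and $p\rho\le\int M\,d\lambda$. The last bound shows that $\rho(\lambda)$ is integrable whenever $\lambda$ is a posterior distribution of $\Theta$. Woodroofe writes $\rho_1$ for the function $\rho$.

### 2.2 Policies and Their Regrets

A policy $\delta$ chooses $\delta_k\in\{0,1\}$ on the basis of $X_k$ and $\mathcal F_{k-1}$, where $\mathcal F_k=\sigma(X_j,\delta_j,\delta_jY_j: j\le k)$. Its value is

$$U_\alpha(\delta)=E\sum_{k\ge1}\alpha^{k-1}\delta_kY_k=\sum_{k\ge1}\alpha^{k-1}E\{\delta_k(X_k+\Theta)\},$$

and its regret is

$$R_\alpha(\delta)=\frac{EM(\Theta)}{1-\alpha}-U_\alpha(\delta)=\sum_{k\ge1}\alpha^{k-1}E\{M(\Theta)-\delta_k(X_k+\Theta)\}. \tag{2.2}$$

Put $U_\alpha=\sup_\delta U_\alpha(\delta)$ and $R_\alpha=\inf_\delta R_\alpha(\delta)$. Let $\mathcal C$ be the class of policies that obey (1.2) at every time $k$, with $X=X_k$ and with $\mu$ and $\rho$ computed from the posterior given $\mathcal F_{k-1}$.

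Call a policy *active* if $\delta_k=1$ whenever $X_k>-a$. Members of $\mathcal C$ are active, since $\mu\ge a$.

The infimum $R_\alpha$ may be taken over active policies. Indeed, given $\delta$, let $\delta'_k=\max(\delta_k,1\{X_k>-a\})$. This is a policy, because its data include all the data needed to run $\delta$. It is at least as good as $\delta$, because $(\delta_k'-\delta_k)(X_k+\Theta)\ge0$.

### 2.3 Counting Observations

From now on we attach the error $Z_n$ to the $n$th observation made, instead of to the $n$th patient. Under every policy, the successive observed values of $Y-X$ are then

$$W_n=\Theta+Z_n,\qquad n\ge1.$$

Write $E_n$ for conditional expectation given $W_1,\ldots,W_n$. Let $\pi_n$ be the corresponding posterior, with $\pi_0=\pi$, and put

$$\mu_n=E_n\Theta,\qquad \rho_n=\rho(\pi_n),\qquad r_n=E\rho_n<\infty .$$

None of these quantities involves the policy or $\alpha$.

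To justify the relabeling, let $N_k=\delta_1+\cdots+\delta_k$. For $A\in\mathcal F_k$, the event $A\cap\{N_k=n\}$ is determined by $X_1,\ldots,X_k$ and $W_1,\ldots,W_n$. Hence the next unused error has law $G$ and is independent of $(\Theta,\mathcal F_k,X_{k+1})$, as in the original model. By induction on $k$, the joint law of $\Theta$ and the data is unchanged, and so is (2.2).

Since the covariates are independent of $(\Theta,W_1,W_2,\ldots)$, the same property of $A\cap\{N_k=n\}$ shows that the posterior given $\mathcal F_k$ is $\pi_{N_k}$.

### 2.4 The Basic Inequalities

**Lemma 1:** Suppose that Condition A holds, and let $\beta=\alpha p/(1-\alpha+\alpha p)$. For all $0<\alpha<1$ and $\delta\in\mathcal C$,

$$\sum_{n\ge0}\beta^{n+1}r_n\;\le\;R_\alpha\;\le\;R_\alpha(\delta)\;\le\;\sum_{n\ge0}\alpha^nr_n+\frac1p\sum_{n\ge0}E\min(\rho_n,K\rho_n^2). \tag{2.3}$$

*Proof:* Let $\delta$ be any active policy. Fix $k$, and write $\mu$ and $\rho$ for $\mu_{N_{k-1}}$ and $\rho_{N_{k-1}}$. By (2.1) and the independence of $X_k$ from $(\Theta,\mathcal F_{k-1})$,

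$$EM(\Theta)=E(X_k+\mu+\rho)^+,\qquad E\{\delta_k(X_k+\Theta)\}=E\{\delta_k(X_k+\mu)\}.$$

The $k$th expectation in (2.2) is therefore $E(\delta_k\rho)+ED_k$, where

$$D_k=(X_k+\mu+\rho)^+-\delta_k(X_k+\mu+\rho)\ge0 .$$

Let $\tau_n$ be the time of the $(n+1)$st observation. Summing over $k$ gives

$$R_\alpha(\delta)=\sum_{n\ge0}E(\alpha^{\tau_n-1}\rho_n)+\sum_{k\ge1}\alpha^{k-1}ED_k. \tag{2.4}$$

Since $\delta$ is active, $n+1\le\tau_n\le\nu_n$, where $\nu_n$ is the $(n+1)$st time at which $X_k>-a$. The variable $\nu_n$ is independent of $\rho_n$. It is a sum of $n+1$ independent geometric variables with success probability $p$, so $E\alpha^{\nu_n}=\beta^{n+1}$. Thus the first sum in (2.4) lies between $\sum\beta^{n+1}r_n$ and $\sum\alpha^nr_n$. Taking the infimum over active policies proves the first inequality in (2.3).

Now let $\delta\in\mathcal C$. Then $D_k=0$ unless $-X_k\in[\mu,\mu+\rho]$, and in that case $D_k\le\rho$. This interval lies in $J$, so $E(D_k\mid\mathcal F_{k-1})\le\min(\rho,K\rho^2)$. Since $E(\delta_k\mid\mathcal F_{k-1})\ge p$,

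$$ED_k\le p^{-1}E\{\delta_k\min(\rho,K\rho^2)\}.$$

When this is summed over $k$, each $\rho_n$ occurs exactly once, at $k=\tau_n$. This proves the last inequality. ∎

## 3. SECOND-ORDER OPTIMALITY

It remains to estimate the prices $\rho_n$. Policies play no further part.

### 3.1 The Theorem

The following condition is used only to evaluate the logarithmic term.

*Condition B:* The function $f(-\theta)$ is continuous on $J$, and $\pi$ has a density $q$. The density $g$ is locally absolutely continuous, with finite Fisher information $I=\int_{g>0}(g')^2/g$.

**Theorem:** Suppose that Condition A holds.

(i) There is a finite constant $C$, depending on neither $\alpha$ nor $\delta$, such that

$$0\le U_\alpha-U_\alpha(\delta)\le C\qquad\text{for all }0<\alpha<1\text{ and }\delta\in\mathcal C .$$

(ii) If Condition B also holds, then, as $\alpha\to1$,

$$U_\alpha=\frac1{1-\alpha}\int M\,d\pi-[c+o(1)]\log\frac1{1-\alpha},\qquad c=\frac1{2I}\int\frac{f(-\theta)}{1-F(-\theta)}\,\pi(d\theta).$$

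The same expansion holds for $U_\alpha(\delta)$, uniformly in $\delta\in\mathcal C$.

In particular, both parts apply to the myopic policy. If $c>0$ in (ii), as when $f$ is positive, then $R_\alpha(\delta)/R_\alpha\to1$ uniformly in $\delta\in\mathcal C$.

### 3.2 The Size of the Prices

Put $\Delta_n=\sqrt n\,(\mu_n-\Theta)$.

**Lemma 2:** $E\Delta_n^4=O(1)$ as $n\to\infty$.

*Proof:* Since $G$ has a density, there is a point $z$ with $G'(z)>0$. Let $\gamma=G(z)\in(0,1)$, and let $Q_n$ be the $\lceil n\gamma\rceil$th smallest of $Z_1-z,\ldots,Z_n-z$. It suffices to show that $E(\sqrt n\,Q_n)^4=O(1)$, because $\Theta+Q_n$ is a function of $W_1,\ldots,W_n$, and so $\mu_n-\Theta=Q_n-E_nQ_n$.

We use Chernoff's binomial bound (Hoeffding 1963, Theorem 1). A binomial $(n,s)$ variable is at most $n\gamma$ (if $s\ge\gamma$), or at least $n\gamma$ (if $s\le\gamma$), with probability at most $e^{-nH(s)}$, where

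$$H(s)=\gamma\log\frac\gamma s+(1-\gamma)\log\frac{1-\gamma}{1-s}\;\ge\;2(s-\gamma)^2 .$$

There is an $\eta>0$ such that

$$H(G(z+t))\ge\eta\log(1+t^2)\qquad\text{for all real }t.$$

For large $|t|$ this holds because the tails of $G$ are $O(1/|t|)$, by Markov's inequality, so the left side is at least $\min(\gamma,1-\gamma)\log|t|-O(1)$. On any bounded interval it holds because $|G(z+t)-\gamma|$ is at least a positive multiple of $|t|$ there.

Apply Chernoff's bound to the numbers of $i\le n$ with $Z_i\le z\pm t/\sqrt n$. For $t>0$ and $n\ge3/\eta$, we get

$$\Pr(\sqrt n\,|Q_n|>t)\le2(1+t^2/n)^{-\eta n}\le2(1+\eta t^2/3)^{-3},$$

the last step being Bernoulli's inequality. The right side is integrable against $t^3\,dt$. ∎

Next, (2.1) may be written as

$$M(\mu_n+\rho_n)-M(\mu_n)=E_n\{M(\Theta)-M(\mu_n)-M'(\mu_n)(\Theta-\mu_n)\}.$$

Taylor's formula, applied to each side, gives

$$n\rho_n=E_n(\xi_n\Delta_n^2),\qquad \xi_n=\frac{\int_0^1(1-s)M''(\mu_n+s(\Theta-\mu_n))\,ds}{\int_0^1M'(\mu_n+s\rho_n)\,ds}. \tag{3.1}$$

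All arguments of $M'$ and $M''$ here lie in $J$, so $0\le\xi_n\le K/(2p)$.

*Proof of (i):* By (3.1), Jensen's inequality, and Lemma 2, $E\rho_n^2=O(n^{-2})$. Since every $r_n$ is finite, the last series in (2.3) converges, and $C_1=\sup_n(n+1)r_n<\infty$. Also $\beta\le\alpha$ and $1-\beta\le(1-\alpha)/p$. Therefore

$$\sum_{n\ge0}(\alpha^n-\beta^{n+1})r_n\le C_1\sum_{n\ge0}\Big[(1-\alpha)\alpha^n+\frac{\alpha^{n+1}-\beta^{n+1}}{n+1}\Big]=C_1\Big[1+\log\frac{1-\beta}{1-\alpha}\Big]\le C_1\Big[1+\log\frac1p\Big].$$

So the two ends of (2.3) differ by at most a constant, and this constant bounds $R_\alpha(\delta)-R_\alpha=U_\alpha-U_\alpha(\delta)$. ∎

### 3.3 The Logarithmic Term

Assume Condition B. Let $\psi=-g'/g$ where $g>0$, and $\psi=0$ elsewhere. Then $g'=-\psi g$ almost everywhere, $E\psi(Z)=0$, and $E\psi(Z)^2=I>0$. For $\phi\in L^2(G)$, with norm $\|\phi\|$, put

$$S_n(\phi)=n^{-1/2}\sum_{i=1}^n[\phi(Z_i)-E\phi(Z)],$$

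so that $ES_n(\phi)^2\le\|\phi\|^2$. Write $S_n=S_n(\psi)$.

**Lemma 3:** Under Conditions A and B, $E|I\Delta_n-S_n|\to0$.

*Proof:* We show that $S_n-E_nS_n-I\Delta_n$ and $E_nS_n$ both tend to zero in $L^1$.

Let $\phi$ be smooth with compact support. Since $W_i-\mu_n=Z_i-\Delta_n/\sqrt n$, Taylor's formula gives

$$n^{-1/2}\sum_{i=1}^n[\phi(W_i-\mu_n)-E\phi(Z)]=S_n(\phi)-\Delta_nE\phi'(Z)+\epsilon_n, \tag{3.2}$$

where

$$|\epsilon_n|\le n^{-1/2}\{|\Delta_nS_n(\phi')|+\Delta_n^2\sup|\phi''|\}.$$

By Lemma 2 and the Schwarz inequality, $E|\epsilon_n|\to0$. The left side of (3.2) is a function of $W_1,\ldots,W_n$. Also $E_n\Delta_n=0$, and $E\phi'(Z)=\int\phi\psi\,dG$ by integration by parts. Subtracting from (3.2) its conditional expectation, we find that

$$\Lambda_n(\phi):=S_n(\phi)-E_nS_n(\phi)-\Delta_n\int\phi\psi\,dG\to0\quad\text{in }L^1 .$$

The maps $\Lambda_n$ are linear on $L^2(G)$, and $E|\Lambda_n(\phi)|\le(2+\sqrt I\,E|\Delta_n|)\|\phi\|$, where $E|\Delta_n|$ is bounded. Smooth functions with compact support are dense in $L^2(G)$, so $\Lambda_n(\psi)\to0$ in $L^1$ as well. This is the first assertion.

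For the second, let $L(\theta,w)=\prod_{i=1}^ng(w_i-\theta)$. Then $\partial_\theta L=L\sum_i\psi(w_i-\theta)$ almost everywhere, so $\int|\partial_\theta L|\,dw\le\sqrt{nI}$. For any smooth $u$ with compact support,

$$E|E_nS_n|=n^{-1/2}\int\Big|\int q\,\partial_\theta L\,d\theta\Big|\,dw\le n^{-1/2}\int|u'|\,d\theta+\sqrt I\int|q-u|\,d\theta .$$

The equality is Bayes's formula. For the inequality, write $q=u+(q-u)$, integrate the first term by parts, and use $\int L\,dw=1$. Now let $n\to\infty$, and then let $u\to q$ in $L^1$. ∎

*Proof of (ii):* By Section 3.2, $\mu_n\to\Theta$ and $\rho_n\to0$ in probability. Hence $\xi_n\to M''(\Theta)/[2M'(\Theta)]$ in probability. Since $S_n$ is independent of $\Theta$, Lemma 3 and the central limit theorem give

$$\xi_n\Delta_n^2\to\frac{M''(\Theta)}{2IM'(\Theta)}\,\zeta^2\quad\text{in distribution},$$

where $\zeta$ is standard normal and independent of $\Theta$. By Lemma 2, the left side is bounded in $L^2$ for large $n$, so its expectation converges too. By (3.1), this says that $nr_n\to c$. Consequently

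$$\sum_{n\ge0}\alpha^nr_n=[c+o(1)]\log\frac1{1-\alpha}.$$

The proof of (i) shows that $R_\alpha$ and all the $R_\alpha(\delta)$, $\delta\in\mathcal C$, lie within a fixed constant of this sum. ∎

## 4. CONCLUDING REMARKS

Woodroofe describes his proof as resting on a detailed study of the successive likelihood functions and posterior distributions. Here the optimality assertion needs only Lemmas 1 and 2 and Taylor's formula. It uses no likelihood expansion, no limit theorem for posteriors, no dynamic programming equation, and not even the existence of an optimal policy. The comparison with the optimum is made before any constant is evaluated, because the same numbers $r_n$ appear at both ends of (2.3). The coefficient $c$ is then found from a sample of fixed size.

The copy of Woodroofe's article available to me ends at the start of his Section 3, before the formal statement of his conditions and theorem. I have taken the assertion and the class $\mathcal C$ from his Sections 1 and 2, and the conditions from the account of Goldenshluger and Zeevi (2009, Sec. 3.4). In that account the covariate has a positive continuous density, and the prior is confined to an interval, so that with positive probability the covariate alone shows the new treatment to be better. Together with the boundedness of $f$, which Woodroofe already assumes in his Lemma 2, this gives Condition A. Part (i) needs no smoothness of $g$ or of the prior, so any further conditions of that kind are unnecessary for it. Part (ii) asks only that $f$ be continuous, that the prior have a density, and that the Fisher information appearing in $c$ be finite.
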